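# A Short Convergence Proof for Active Learning with Strictly Proper Scoring Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the convergence theorem of Tan, Du and Buntine for active learning (AL) with the Bayesian Estimate of Mean Proper Scores (BEMPS) and with Bayesian AL by Disagreement (BALD). The published proof tracks the inputs that are queried infinitely often, adapts two results about another acquisition function, and analyses a limiting posterior separately for each method. We replace these steps with one inequality, valid for every posterior, which bounds the variance of the label probabilities at an input by the expected gain from labelling it. A telescoping sum and Lévy's zero-one law then give the whole theorem, for both methods at once and on an arbitrary parameter space. The argument also gives finite-sample bounds. Examples show that the hypotheses left implicit in the original statement cannot be dropped.

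## 1 Introduction

Labels are often the most expensive part of building a classifier, and AL tries to save them by choosing which inputs to annotate. A common Bayesian strategy asks for the label that is expected to reduce some cost of uncertainty the most. Such a strategy looks only one step ahead, so it may stop making progress while the model is still wrong. This does happen when the cost is classification error [16].

Tan, Du and Buntine [14, Theorem 1] showed that it does not happen when the cost comes from a strictly proper scoring rule (BEMPS) or from the entropy of the parameter (BALD). In both cases the expected gains tend to zero and the posterior converges to the true parameter.

Our main contribution is a simpler proof of that theorem. An input with uncertain label probabilities always offers a gain, and the greedy learner collects at least that gain. The total available gain is limited, so the uncertainty must disappear. Appendix A contains the complete proof and uses no result from [14] or [16]. Our second contribution is a finite-sample version, whose short proof also removes the one limit theorem used in Appendix A. Our third is a set of examples showing how the hypotheses have to be read.

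## 2 Related work

BEMPS develops expected loss reduction [13] using proper scoring rules [6], while BALD [7] maximises the mutual information between the parameter and the next label. Acquisition functions derived from general losses remain under study [8]. We review only the work bearing on convergence.

The only proof of the full theorem that we know is that of its authors, which is also printed in their journal version [15]. It has four stages.

1. Lemma 5 of Zhao et al. [16] is adapted to show that the gain vanishes at inputs queried infinitely often.
2. Theorem 1 of [16] is adapted to extend this to all inputs.
3. The arguments of [16] are used again to show that the true parameter keeps positive mass in the limiting posterior.
4. All other parameters are excluded, by a Kullback–Leibler argument for BALD, and by strict convexity and a second-moment identity for BEMPS.

We keep that second-moment identity, in a linear form.

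For BALD, the closest work is by Kujala [10, Theorem 2.1], who builds on Paninski [11]. He bounds a squared estimation error by the information gain, shows that the gain vanishes using telescoping and a finite cover of the parameter space, and finishes with martingale convergence. Our outline is the same as his. He allows general inputs and labels, but assumes a compact parameter space and equicontinuous log-likelihoods, and he does not treat scoring rules. Our proof needs no topology, metric or cover on the parameter space.

Telescoping an uncertainty functional in the sense of DeGroot [3] is also central to Bect, Bachoc and Ginsbourger [1], who prove consistency for Gaussian process designs by passing to a limiting posterior.

Our other devices are classical too. Deducing posterior consistency from the fact that the data determine the parameter is Doob's method [4]. Bounds of the form "$\varepsilon$ plus a constant times a non-negative function" are familiar from Korovkin's theorem [9]. The counting in Lemma 2 is the method of types [2], and Appendix B uses the first-passage argument behind Doob's maximal inequality. What we add is the uniform bound of Lemma 1, which lets these devices handle all the acquisition functions together.

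## 3 Convergence of Bayesian acquisition functions

We first recall the model and acquisition functions of [14], and then state two lemmas and the theorem.

Inputs $x$ and labels $y$ range over finite sets $\mathcal X$ and $\mathcal Y$, and $\Pr(x)$ is the input distribution. The parameter $\theta$ has a prior $p$ on a measurable space $\Theta$. The vector of label probabilities $\Pr(\cdot|\theta,x)$ is measurable in $\theta$. The model is *fully conditional*, so the posterior given labelled data $L$ is proportional to $p(d\theta)\prod_{(x,y)\in L}\Pr(y|\theta,x)$. The posterior mean of $\Pr(\cdot|\theta,x)$ is written $\Pr(\cdot|L,x)$. Throughout, $\mathcal E$ denotes expectation, $I$ is Shannon entropy in nats, and $\|\cdot\|$ is the Euclidean norm.

A cost $Q(L)\ge0$ defines the acquisition function, or *gain*,

$$
\Delta Q(x|L)=Q(L)-\mathcal E_{\Pr(y|L,x)}\big[Q(L\cup\{(x,y)\})\big]. \tag{1}
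$$

BALD takes $Q_I(L)=I(\Pr(\theta|L))$. BEMPS starts from a strictly proper scoring rule $S$, whose expected score $G(q)=\sum_y q(y)S(q,y)$ is a strictly convex real function on the probability simplex. It takes

$$
Q_S(L)=\sum_{x'}\Pr(x')\Big[\mathcal E_{\Pr(\theta|L)}\,G(\Pr(\cdot|\theta,x'))-G(\Pr(\cdot|L,x'))\Big], \tag{2}
$$

which is non-negative by Jensen's inequality. Averaging the updated posterior over $y$ returns the current posterior, and mutual information is symmetric. These two facts give the usual forms

$$
\Delta Q_S(x|L)=\sum_{x'}\Pr(x')\Big[\mathcal E_{\Pr(y|L,x)}\,G(\Pr(\cdot|L,(x,y),x'))-G(\Pr(\cdot|L,x'))\Big], \tag{3}
$$

$$
\Delta Q_I(x|L)=I(\Pr(\cdot|L,x))-\mathcal E_{\Pr(\theta|L)}\,I(\Pr(\cdot|\theta,x)). \tag{4}
$$

If the prior does not have finite entropy, Eq (4) is the definition of $\Delta Q_I$.

The learner starts from $L_0=\emptyset$, since any initial data can be absorbed into the prior. It chooses $x_{n+1}$ to maximise $\Delta Q(\cdot|L_n)$, receives a fresh label $y_{n+1}$, and appends the pair to the list $L_n$. Inputs may be repeated. Ties may be broken by any rule based on $L_n$, and random tie-breaking is covered by conditioning on the seed.

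Three conventions are implicit in [14]. Section 4 shows that the theorem fails without any one of them.

- The condition $p(\theta_r)>0$ on the true parameter $\theta_r$ refers to probability mass.
- *Identifiable* means that distinct parameters give different vectors $\Pr(\cdot|\theta,x)$ at some *relevant* input $x$. For BALD every input is relevant. For BEMPS the relevant inputs are those with $\Pr(x)>0$.
- $G$ is continuous. This holds for the logarithmic score, the Brier score and every finite-valued rule.

### 3.1 Expected Gain Controls Posterior Variance

Whichever cost drives the learner, we measure its progress by the posterior variance

$$
v(x|L)=\mathcal E_{\Pr(\theta|L)}\big\|\Pr(\cdot|\theta,x)-\Pr(\cdot|L,x)\big\|^2 .
$$

Below, $\Delta Q$ is either $\Delta Q_I$ or $\Delta Q_S$. Proofs are in Appendix A.

**Lemma 1 (Gain controls variance).** *For every relevant input $x$ and every $\varepsilon>0$, there is a finite constant $C$ such that*

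$$
v(x|L)\le\varepsilon+C\,\Delta Q(x|L)\qquad\text{for all } L .
$$

To average over runs, we use the joint law in which $\theta$ is drawn from the prior and then generates the labels. Each query is a function of earlier data, so it contributes no factor to the likelihood. Hence the learner's posterior is the conditional law of $\theta$ given $L_n$. Conditioning the joint law on $\theta=\theta_r$ gives the law of the actual run.

**Lemma 2 (Total gain).** *Under the joint law, $\sum_{k<n}\mathcal E\,\Delta Q(x_{k+1}|L_k)$ is at most $Q(\emptyset)$ whenever that cost is finite, as it always is for BEMPS. For BALD with any prior, the sum is at most $|\mathcal X||\mathcal Y|\log(n+1)$.*

Together the lemmas force the variance to zero, and the theorem follows.

**Theorem 1 (Convergence of active learning [14]).** *Consider a fully conditional, identifiable model with finitely many inputs and labels. Let the labels be generated by a parameter $\theta_r$ with $p(\theta_r)>0$, and let $L_n$ be acquired with either $\Delta Q_I$ or $\Delta Q_S$. Then, almost surely,*

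$$
\Pr(\theta_r|L_n)\to1,
$$

*and $\Delta Q_I(x|L_n)$, $\Delta Q_S(x|L_n)$ and $Q_S(L_n)$ tend to $0$ for every input $x$.*

The first conclusion is convergence to the point mass at $\theta_r$ in total variation. The space $\Theta$ may be uncountable, label probabilities may be zero, and $G$ need not be differentiable.

Compared with the four stages in Section 2, the proof never asks how often an input is queried and needs no consistency theorem for repeated queries. It does not analyse a limiting posterior or argue separately that $\theta_r$ survives. The vanishing of the gains, which took the first two stages, becomes a consequence of posterior convergence. In Lemma 1, BALD and BEMPS differ only in the last line.

### 3.2 Finite-Sample Bounds

Because Lemma 1 holds at every step, the argument can be made quantitative. This subsection is not needed for Theorem 1.

Let $F(\theta)$ be the concatenation of the vectors $\Pr(\cdot|\theta,x)$ over relevant $x$. Put $d(\theta)=\|F(\theta)-F(\theta_r)\|$ and $R_n=\sum_x\mathcal E\,v(x|L_n)$, where the sum is again over relevant $x$.

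**Proposition 1 (Finite-sample convergence).** *In the setting of Theorem 1, $R_n$ decreases to $0$. For all $\delta>0$ and $0<\eta<1$,*

$$
\Pr\Big(\Pr(\theta_r|L_k)\le1-\eta\text{ for some }k\ge n\;\Big|\;\theta=\theta_r\Big)\le\frac{R_n/\delta^2+p\{\theta:0<d(\theta)<2\delta\}}{\eta\,p(\theta_r)} . \tag{5}
$$

*For BALD, $R_n\le|\mathcal X|^2|\mathcal Y|\log(n+1)/n$. For BEMPS with the Brier or logarithmic score, $R_n\le\sum_x\sqrt{Q_S(\emptyset)/(n\Pr(x))}$.*

The proof is in Appendix B. When $\Theta$ is finite, the second term in the numerator is zero for small $\delta$.

## 4 Ablation of the assumptions

We remove the three conventions of Section 3 one at a time.

**Prior mass.** Take one input, two labels and the uniform prior on $[0,1]$. Let the first label have probability $\theta$, except that the probabilities assigned to $\theta=1/4$ and $\theta=3/4$ are exchanged. The model is identifiable and the prior density is positive everywhere. Yet when $\theta_r=1/4$, the posterior is the usual beta distribution and concentrates at $3/4$.

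Our proof still applies to priors without atoms. Apply its Step 2 to the events $F(\theta)\in U$, for balls $U$ with rational centre and radius. This shows that, for prior-almost every $\theta_r$, the posterior law of $F(\theta)$ almost surely converges weakly to the point mass at $F(\theta_r)$.

**Relevant inputs.** Take two parameters that differ only at an input with $\Pr(x)=0$. Then $\Delta Q_S$ is identically zero, so BEMPS may query another input forever and learn nothing.

**Continuity of $G$.** If $S$ is finite-valued, then $G(r)=\max_q\sum_y r(y)S(q,y)$ is lower semicontinuous. A finite convex function on a simplex is upper semicontinuous [12, Theorem 10.2], so $G$ is continuous. Rules that take the value $-\infty$ can have a discontinuous $G$, and then convergence can fail.

Let $\kappa(q)$ be the number of non-zero entries of $q$, and let $\gamma(q)$ be their geometric mean. Define

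$$
S(q,y)=-\kappa(q)-\frac{\gamma(q)}{\kappa(q)\,q(y)}\quad\text{if }q(y)>0,\qquad S(q,y)=-\infty\quad\text{otherwise}.
$$

Then $G=-\kappa-\gamma$. To see that $S$ is strictly proper, consider the expected score of $q$ under $r\ne q$.

- If $r$ has mass outside the support of $q$, the expected score is $-\infty$.
- If the support of $r$ is strictly smaller, it is below $-\kappa(q)\le G(r)$.
- If the supports agree, it is below $G(r)$ by the arithmetic–geometric mean inequality for the ratios $r(y)/q(y)$.

Now take two equally likely inputs $a,b$ and the following identifiable model.

| Parameter | $\Pr(\cdot\mid\theta,a)$ | $\Pr(\cdot\mid\theta,b)$ | Unnormalised weight |
|---|---|---|---|
| $\theta_1$ | $(1,0,0)$ | $(2/3,1/3,0)$ | $1$ |
| $\theta_2$ | $(1,0,0)$ | $(1/3,2/3,0)$ | $1$ |
| $\theta_3$ | $(1/3,1/3,1/3)$ | $(1/3,1/3,1/3)$ | $t$ |

Every predictive vector has full support, so $\kappa$ cancels in Eq (3). As $\gamma$ is homogeneous of degree one, we can compute with unnormalised vectors. The terms with $x'=a$ are $O(t^{2/3})$. At $x'=b$ the vectors are as follows.

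- The current vector is $(1,1,0)+\frac t3(1,1,1)$.
- Label 1 at $a$ gives $(1,1,0)+\frac t9(1,1,1)$.
- Labels 1 and 2 at $b$ give $(\frac59,\frac49,0)+\frac t9(1,1,1)$ and the same vector with its first two entries exchanged.
- Every other outcome gives $\frac t9(1,1,1)$.

Hence, as $t\to0$,

$$
2(2+t)\,\Delta Q_S(a|L)=(t/3)^{1/3}\big(1-(81/243)^{1/3}\big)+O(t^{2/3}),
$$

$$
2(2+t)\,\Delta Q_S(b|L)=(t/3)^{1/3}\big(1-(160/243)^{1/3}\big)+O(t^{2/3}).
$$

So BEMPS strictly prefers $a$ for all sufficiently small $t$. Start from such a prior with $\theta_r=\theta_1$. Each query returns label 1 and replaces $t$ by $t/3$. The input $b$ is never queried, and the posterior tends to $(1/2,1/2,0)$.

## 5 Conclusion

Convergence of BEMPS and BALD follows from a bound of posterior variance by expected gain, a bound on the total gain, and the zero-one law. The same reasoning gives finite-sample bounds, which we do not claim are sharp. Like the original theorem, ours concerns exact posteriors, single queries and a correctly specified, fully conditional model. It does not cover the ensemble approximations or the batch algorithm used in the experiments of [14].

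## References

[1] J. Bect, F. Bachoc and D. Ginsbourger. A supermartingale approach to Gaussian process based sequential design of experiments. *Bernoulli*, 25(4A):2883–2919, 2019.

[2] T. M. Cover and J. A. Thomas. *Elements of Information Theory*. Wiley, 2nd edition, 2006.

[3] M. H. DeGroot. Uncertainty, information, and sequential experiments. *Annals of Mathematical Statistics*, 33(2):404–419, 1962.

[4] J. L. Doob. Application of the theory of martingales. In *Le Calcul des Probabilités et ses Applications*, pages 23–27. CNRS, 1949.

[5] R. Durrett. *Probability: Theory and Examples*. Cambridge University Press, 5th edition, 2019.

[6] T. Gneiting and A. E. Raftery. Strictly proper scoring rules, prediction, and estimation. *Journal of the American Statistical Association*, 102(477):359–378, 2007.

[7] N. Houlsby, F. Huszár, Z. Ghahramani and M. Lengyel. Bayesian active learning for classification and preference learning. arXiv:1112.5745, 2011.

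[8] Z. Huang, F. Bickford Smith and T. Rainforth. Loss-driven Bayesian active learning. arXiv:2604.11995, 2026.

[9] P. P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

[10] J. V. Kujala. Asymptotic optimality of myopic information-based strategies for Bayesian adaptive estimation. *Bernoulli*, 22(1):615–651, 2016.

[11] L. Paninski. Asymptotic theory of information-theoretic experimental design. *Neural Computation*, 17(7):1480–1507, 2005.

[12] R. T. Rockafellar. *Convex Analysis*. Princeton University Press, 1970.

[13] N. Roy and A. McCallum. Toward optimal active learning through sampling estimation of error reduction. In *ICML*, 2001.

[14] W. Tan, L. Du and W. Buntine. Diversity enhanced active learning with strictly proper scoring rules. In *NeurIPS*, 2021. arXiv:2110.14171.

[15] W. Tan, L. Du and W. Buntine. Bayesian estimate of mean proper scores for diversity-enhanced active learning. arXiv:2312.10116, 2023.

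[16] G. Zhao, E. Dougherty, B.-J. Yoon, F. Alexander and X. Qian. Uncertainty-aware active learning for optimal Bayesian classifier. In *ICLR*, 2021.

## Appendix A: Proofs

The only limit theorem we use is *Lévy's zero-one law* [5, Section 4.6]: if an event $A$ is determined, up to a null set, by the sequence $(L_n)$, then $\Pr(A|L_n)\to1_A$ almost surely. It holds for every way of choosing queries.

**Proof of Lemma 1.** For BALD put $G=-I$, which is continuous and strictly convex. The function $G(a)+G(b)-2G(\frac{a+b}2)$ of two probability vectors is continuous and non-negative. It is positive on the compact set where $\|a-b\|\ge\varepsilon$, and so is bounded away from zero there. Hence there is a constant $K>0$ such that, for all $a,b$,

$$
\|a-b\|\le\varepsilon+K\big[G(a)+G(b)-2G(\tfrac{a+b}2)\big]. \tag{6}
$$

Fix $L$. Draw $\theta$ from the posterior, put $f=\Pr(\cdot|\theta,x)$, and draw a label $y$ from $f$. Let $\delta_y$ be its one-hot vector, and put

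$$
m=\mathcal E f=\Pr(\cdot|L,x),\qquad q=\mathcal E[f|y]=\Pr(\cdot|L,(x,y),x).
$$

Then

$$
v(x|L)=\mathcal E\big[(f-m)\cdot\delta_y\big]=\mathcal E\big[(q-m)\cdot\delta_y\big]\le\mathcal E\|q-m\|\le\varepsilon+K\big[\mathcal E\,G(q)-G(m)\big]. \tag{7}
$$

The first equality holds because $\mathcal E[\delta_y|\theta]=f$ and $\mathcal E[f-m]=0$. The second follows by conditioning on $y$. The last inequality is Eq (6) with $a=q$ and $b=m$, together with Jensen's inequality $\mathcal E\,G(\frac{q+m}2)\ge G(m)$.

For BEMPS, the final bracket in Eq (7) is the bracket for $x'=x$ in Eq (3). The other brackets there are non-negative by Jensen's inequality, so it is at most $\Delta Q_S(x|L)/\Pr(x)$. For BALD, Jensen's inequality bounds it by $\mathcal E\,G(f)-G(m)=\Delta Q_I(x|L)$. ∎

**Proof of Lemma 2.** Suppose $Q(\emptyset)$ is finite. By Eq (1), the $k$th term equals $\mathcal E\,Q(L_k)-\mathcal E\,Q(L_{k+1})$. The sum telescopes to $Q(\emptyset)-\mathcal E\,Q(L_n)\le Q(\emptyset)$.

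For BALD with an arbitrary prior, Eq (4) turns the sum into

$$
\sum_{k<n}\mathcal E\log\frac{\Pr(y_{k+1}|\theta,x_{k+1})}{\Pr(y_{k+1}|L_k,x_{k+1})}=\mathcal E\log\frac{\Pr(L_n|\theta)}{\Pr(L_n)} .
$$

Let $N$ be the table counting each pair $(x,y)$ in $L_n$. Runs with the same table have the same likelihood, so the last ratio equals $\Pr(N|\theta)/\Pr(N)\le1/\Pr(N)$. The sum is therefore at most the entropy of $N$, which takes at most $(n+1)^{|\mathcal X||\mathcal Y|}$ values. ∎

**Proof of Theorem 1.** We work under the joint law.

*Step 1: the label probabilities are learned.* Fix a relevant $x$ and $\varepsilon>0$. Lemma 1 and the greedy choice of $x_{k+1}$ give

$$
\mathcal E\big\|\Pr(\cdot|\theta,x)-\Pr(\cdot|L_k,x)\big\|^2=\mathcal E\,v(x|L_k)\le\varepsilon+C\,\mathcal E\,\Delta Q(x_{k+1}|L_k).
$$

By Lemma 2, the average of the right side over $k<n$ tends to $\varepsilon$. As $\varepsilon$ is arbitrary, the infimum of the left side over $k$ is zero.

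*Step 2: the posterior concentrates.* By Step 1, for each relevant $x$ the vector $\Pr(\cdot|\theta,x)$ is a mean-square limit of functions of the data. It is therefore almost surely equal to a function of the sequence $(L_n)$. By identifiability, these finitely many vectors determine whether $\theta=\theta_r$. Lévy's zero-one law now gives $\Pr(\theta_r|L_n)\to1_{\{\theta=\theta_r\}}$ almost surely. The event $\theta=\theta_r$ has positive probability, so we may condition on it. Thus $\Pr(\theta_r|L_n)\to1$ almost surely in the actual run.

*Step 3: the gains vanish.* When $\Pr(\theta_r|L_n)\to1$, the posterior mean of any bounded measurable function of $\theta$ tends to its value at $\theta_r$. Since $G$ and $I$ are continuous, Eqs (2) and (4) give $Q_S(L_n)\to0$ and $\Delta Q_I(x|L_n)\to0$ for every $x$. Finally, $0\le\Delta Q_S(x|L_n)\le Q_S(L_n)$ by Eqs (3) and (1). ∎

## Appendix B: Proof of the finite-sample bounds

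**Proof of Proposition 1.** The quantity $\mathcal E\,v(x|L_n)$ is the least mean-square error in estimating $\Pr(\cdot|\theta,x)$ from $L_n$, so it is non-increasing in $n$. By Step 1 above, $R_n$ decreases to $0$.

Let $\hat F_n=\mathcal E[F(\theta)|L_n]$, and consider the events $A=\{\theta=\theta_r\}$ and $T=\{\|\hat F_n-F(\theta_r)\|<\delta\}$. If exactly one of them occurs, then either $\|\hat F_n-F(\theta)\|\ge\delta$ or $0<d(\theta)<2\delta$. By Markov's inequality,

$$
\Pr(A\setminus T)+\Pr(T\setminus A)\le R_n/\delta^2+p\{0<d(\theta)<2\delta\}.
$$

For $k\ge n$, let $B_k$ be the event that $T$ occurs and $k$ is the first index from $n$ onwards with $\Pr(\theta_r|L_k)\le1-\eta$. This event is determined by $L_k$, so $\Pr(B_k\setminus A)\ge\eta\Pr(B_k)$. The $B_k$ are disjoint subsets of $T$, and hence $\sum_k\Pr(B_k)\le\Pr(T\setminus A)/\eta$. The intersection of $A$ with the event in Eq (5) lies in $(A\setminus T)\cup\bigcup_kB_k$. Adding the probabilities and dividing by $p(\theta_r)$ proves Eq (5).

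For the rates, let $q$ be any random probability vector with mean $m$. For the Brier score, $\mathcal E\,G(q)-G(m)=\mathcal E\|q-m\|^2$. For $G=-I$, Pinsker's inequality [2] gives

$$
\mathcal E\,G(q)-G(m)=\mathcal E\,\mathrm{KL}(q\,\|\,m)\ge\tfrac12\,\mathcal E\|q-m\|_1^2\ge\mathcal E\|q-m\|^2,
$$

where the last step uses that the entries of $q-m$ sum to zero. Taking $q=f$ yields $v(x|L)\le\Delta Q_I(x|L)$. Taking $q$ as in Eq (7) yields $v(x|L)^2\le\mathcal E\|q-m\|^2\le\Delta Q_S(x|L)/\Pr(x)$ for either score.

Now average over $L_0,\dots,L_{n-1}$, using the greedy choice, Lemma 2 and the monotonicity of $\mathcal E\,v(x|L_k)$. For BALD this gives $\mathcal E\,v(x|L_n)\le|\mathcal X||\mathcal Y|\log(n+1)/n$. For the two scores it gives $(\mathcal E\,v(x|L_n))^2\le Q_S(\emptyset)/(n\Pr(x))$. Summing the resulting bounds on $\mathcal E\,v(x|L_n)$ over relevant $x$ completes the proof. ∎

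Letting $n\to\infty$ and then $\delta\to0$ in Eq (5) proves Step 2 without Lévy's law.
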